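# Limits of State Augmentation for CVaR Optimization in MDPs with Unobserved Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for conditional value-at-risk (CVaR) optimization in MDPs append the accumulated cost to the state. If the costs are random and are not revealed during the episode, the controller can instead accumulate features of their known distributions, such as their means. We determine how far such running sums can go, for finite discounted MDPs with independent costs in $[-1,1]$ and a fixed confidence level. We compare with policies that remember all past states and actions, and take the worst case over MDPs and discount factors. We first show that accumulating $d\ge2$ cumulants loses $\Theta(1/\log^2 d)$ in CVaR. We then show that the best $d$ continuous features of the discounted cost distribution, fixed before the MDP is given, lose $\Theta(1/\sqrt d)$. The first result comes from a sharp moment comparison theorem for sums of arbitrarily many independent bounded random variables. The lower bound in the second is topological.

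## 1 Introduction

A policy that minimizes the expected loss in a Markov decision process (MDP) needs to know only the current state. A policy that controls the *conditional value-at-risk* (CVaR) of the loss must also remember something about the past. Bäuerle and Ott [1] showed that one number is enough, the cost accumulated so far. Chow and Ghavamzadeh [3] used this to build actor-critic algorithms that minimize the expected loss under a CVaR constraint. The same augmented state is the basis of more recent algorithms [13, 18].

The costs $C(x,a)$ in [3] are random, with means $c(x,a)$, and the accumulated cost appears there in two forms. Section 3 of [3] names $\sum_i\gamma^ic(x_i,a_i)$ as the quantity to remember, whereas its actor-critic algorithms track the realized costs. The two forms agree when costs are deterministic. Otherwise the second requires every cost to be seen before the next decision. This fails when, for example, loans or insurance contracts are settled long after they are signed. The first form is still available then, but it ignores the risk already taken. The obvious repair is to accumulate the variances too, then the third cumulants, and so on. We ask how much this repair, or any other by running sums, can achieve.

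With unobserved costs, an exact solution can carry the whole conditional distribution of the accumulated cost, as in Bäuerle and Rieder [2]. Li and Deshpande [11] and Li and Yuan [12] use finite additive signatures of distributions in approximation schemes for expected utility. Efroni et al. [7] study risk-neutral learning when only the total of an episode is revealed.

The case of cumulants is a moment matching problem. For sums of $n$ bounded variables, $d$ equal moments give Wasserstein distance $O(n/d)$ (see Kong and Valiant [10]), which is of no use for long horizons. For Bernoulli summands with parameters at most $1/2$, the total variation distance is $2^{-\Omega(d)}$ for every $n$ (Roos [16]; Daskalakis and Papadimitriou [4]). The closest lower bound that we know is due to Diakonikolas, Kane and Stewart [6, Proposition B.2]. They give two sums of $O(d)$ three-valued variables with $d$ equal moments and disjoint supports. This implies a gap $\Omega(d^{-1/2})$ in the distance that governs CVaR.

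In this paper, we find the worst-case loss in CVaR up to constant factors, for a fixed confidence level and costs in $[-1,1]$.

| Running sums in the state | Worst-case loss | Sums needed for loss $\epsilon$ at all discount factors |
|---|---|---|
| expected cost | $\Theta((1-\gamma)^{-1/2})$ as $\gamma\to1$ | not attainable |
| first $d\ge2$ cumulants | $\Theta(1/\log^2d)$ | $\exp\Theta(\epsilon^{-1/2})$ |
| best $d\geq 2$ fixed continuous features | $\Theta(1/\sqrt d)$ | $\Theta(\epsilon^{-2})$ |

The lower bounds apply to every policy on the augmented state, so no choice of critic, step sizes or sample size removes them. The upper bounds preserve the expected loss exactly. They are existence results in exact arithmetic. In comparison to [6], we raise the moment matching gap from $d^{-1/2}$ to $1/\log^2d$, using $O(d\log d)$ summands, and prove that this order is optimal.

## 2 Preliminaries

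An MDP has finite state and action sets, a transition kernel $P$, an initial state, a discount factor $\gamma\in(0,1)$, and random costs $C(x,a)\in[-1,1]$. Each cost is drawn afresh, independently of the other costs and of the transitions. The model, including the cost distributions, is known.

A policy is *cost-blind* if its possibly randomized decisions depend only on the states and actions seen so far. The loss of a policy $\mu$ is $D^\mu=\sum_{k\ge0}\gamma^kC(x_k,a_k)$. For $\alpha\in(0,1)$, we use the formula of Rockafellar and Uryasev [15],
$$\mathrm{CVaR}_\alpha(Z)=\min_{\nu\in\mathbb R}\Big\{\nu+\frac{1}{1-\alpha}\mathbb E(Z-\nu)^+\Big\}.\tag{1}$$

A *list* $X=(X_1,\dots,X_n)$ consists of independent random variables in $[-1,1]$, and $S_X$ denotes their sum. In view of (1), we compare lists in the *stop-loss distance*
$$\Delta(X,Y)=\sup_{t\in\mathbb R}\big|\mathbb E(S_X-t)^+-\mathbb E(S_Y-t)^+\big|.$$
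Logarithms are natural unless a base is shown. From here on, the constants in $O$, $\Omega$ and $\Theta$ are absolute unless $\alpha$ is said to be fixed.

## 3 CVaR Optimization with Running Sums

We consider the problem of [3] over cost-blind policies. Given a tolerance $\beta$, it is
$$\min_\mu\ \mathbb E D^\mu\qquad\text{subject to}\qquad \mathrm{CVaR}_\alpha(D^\mu)\le\beta.\tag{2}$$

A *statistic of dimension $d$* is a weakly continuous map $g$ from the distributions on $[-1,1]$ to $\mathbb R^d$. We write $g(Z)$ for its value at the distribution of $Z$, so $g(Z)$ is not random. For a list, we put $g(X)=\sum_ig(X_i)$.

A *$g$-policy* draws $a_k$ from a distribution $\mu_k(\cdot\mid x_k,s_k)$, where
$$s_k=\sum_{i<k}g\big(\gamma^iC(x_i,a_i)\big).$$
The maps $\mu_k$ are arbitrary and may depend on the whole MDP. The choice $g(Z)=\mathbb EZ$ gives the statistic in Section 3 of [3].

The statistic itself is fixed before the MDP, as it is in [3]. If $g$ could be tailored to one MDP, or could be discontinuous, a single coordinate with rationally independent values would encode all the cost distributions encountered.

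The quality of $g$ is governed by its *radius*
$$r(g)=\sup\big\{\Delta(X,Y):\ X,Y\text{ lists of equal length},\ g(X)=g(Y)\big\}.$$

**Lemma 1.** *Let $g$ be a statistic and $\alpha\in(0,1)$.*

*(i) Suppose the mean is a coordinate of $g$. In every MDP, for every cost-blind policy $\mu$, there is a $g$-policy $\mu'$ with*
$$\mathbb ED^{\mu'}=\mathbb ED^\mu,\qquad \big|\mathrm{CVaR}_\alpha(D^{\mu'})-\mathrm{CVaR}_\alpha(D^\mu)\big|\le \frac{r(g)}{1-\alpha}.$$

*(ii) Let $X,Y$ be lists of $n$ variables in $[-\frac12,\frac12]$ with $g(X)=g(Y)$ and $\mathbb ES_X=\mathbb ES_Y$. For every $\gamma\in[1-\frac1{14n},1)$, there are an MDP with two actions and $O(n)$ states and a tolerance $\beta$ such that (2) is feasible, but every $g$-policy has CVaR at least $\beta+\alpha\Delta(X,Y)/4$.*

*Proof.* See Appendix A.1.

**Remark 2 (the expected cost alone).** Let $g(Z)=\mathbb EZ$ and $H=1/(1-\gamma)\ge14$. Take $n=\lfloor H/14\rfloor$, $X_i=0$, and $Y_i=\pm\frac12$ with equal probabilities. Then $\Delta(X,Y)=\Omega(\sqrt H)$.

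Conversely, a variable $Z$ with standard deviation $\sigma$ satisfies $0\le\mathbb E(Z-t)^+-(\mathbb EZ-t)^+\le\sigma/2$. The proof of Lemma 1(i) compares only lists of discounted costs along trajectories, and these have $\sigma^2\le H$. So for fixed $\alpha$, the worst-case loss is $\Theta(\sqrt H)$.

## 4 Accumulating Cumulants

Let $\kappa_d(Z)$ be the vector of the first $d$ cumulants of $Z$. Cumulants add over independent variables. A $\kappa_d$-policy therefore knows exactly the first $d$ moments of the cost incurred so far, given the states and actions.

**Theorem 3.** *Let $d\ge2$.*

*(i) If the sums of two lists $X,Y$, of any length, have the same first $d$ moments, then $\Delta(X,Y)=O(1/\log^2d)$.*

*(ii) There are two lists of equal length $O(d\log d)$, of symmetric, finitely supported variables in $[-\frac12,\frac12]$, whose sums have the same first $d$ moments and which satisfy $\Delta(X,Y)=\Omega(1/\log^2d)$.*

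*Proof.* See Appendix B.

Lemma 1 turns this into a statement about (2).

**Corollary 4.** *Let $d\ge2$. In every MDP, each feasible policy for (2) has its expected loss matched by a $\kappa_d$-policy that violates the constraint by $O\big(1/((1-\alpha)\log^2d)\big)$. There is a feasible instance with two actions, $O(d\log d)$ states and $1/(1-\gamma)=O(d\log d)$ in which every $\kappa_d$-policy violates it by $\Omega(\alpha/\log^2d)$.*

The two logarithms arise as follows. If the variance is large, three cumulants already suffice. If it is small, the characteristic functions have moderate growth in a complex strip of width of order $\log d$. A zero of order $d$ at the origin then keeps their difference small for about $\log d$ strip widths along the real axis.

For the lower bound, we start from two integer variables that are a constant apart in stop-loss distance and share about $\log d$ moments. We add $O(d\log d)$ independent corrections to each. These have size $O(\log^2d)$ and are so rarely nonzero that the distance hardly changes, yet they raise the number of shared moments to $d$.

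## 5 The Best Running Sums

Other features do exponentially better than cumulants, but no finite number of them is exact.

**Theorem 5.** *Let $d\ge2$.*

*(i) Some statistic $g$ of dimension $d$, with the mean as a coordinate, has $r(g)=O(1/\sqrt d)$.*

*(ii) For every statistic $g$ of dimension $d$, there are two lists of equal length at most $d+2$, of centered variables in $[-\frac12,\frac12]$ with at most two values each, such that $g(X)=g(Y)$ and $\Delta(X,Y)\ge1/(64\sqrt{d+2})$.*

*Proof.* See Appendix C.

**Corollary 6.** *Let $d\ge2$. With the statistic of Theorem 5(i), in every MDP each feasible policy for (2) has its expected loss matched by a $g$-policy that violates the constraint by $O\big(1/((1-\alpha)\sqrt d)\big)$. For every statistic $g$ of dimension $d$ and every $\gamma\in[1-\frac1{14(d+2)},1)$, there is a feasible instance with two actions and $O(d)$ states in which every $g$-policy violates it by at least $\alpha/(256\sqrt{d+2})$.*

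The obstruction comes from lattices. A distribution on a shifted lattice can be moved around a closed loop while its shift advances by one period. The shifts of independent summands add modulo the period, and $d$ continuous real sums cannot track this over $d+2$ steps. The shift changes the stop-loss transform by an amount of order $1/\sqrt d$.

The upper bound works around the same obstruction. A summand whose characteristic function stays away from zero is recorded through its logarithm. The remaining summands are few, and are recorded through power sums.

## 6 Conclusions and Future Work

We determined how well running sums of fixed continuous features can replace the observed accumulated cost in mean-CVaR optimization. For fixed $\alpha$, the worst-case loss is of order $1/\log^2d$ for cumulants and $1/\sqrt d$ for the best features.

Three questions remain. **1)** Theorem 5(ii) does not cover features that depend on time other than through the discounted cost, or updates other than addition. Running products do beat it (Remark 8). **2)** Our upper and lower bounds differ in their dependence on $\alpha$. **3)** We have not studied finite precision, or how to learn a good $g$-policy efficiently.

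## References

[1] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.

[2] N. Bäuerle and U. Rieder. Partially observable risk-sensitive Markov decision processes. *Math. Oper. Res.*, 2017.

[3] Y. Chow and M. Ghavamzadeh. Algorithms for CVaR optimization in MDPs. *NIPS*, 2014. arXiv:1406.3339.

[4] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields*, 2015.

[5] C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.

[6] I. Diakonikolas, D. Kane and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016. arXiv:1505.00662.

[7] Y. Efroni, N. Merlis and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.

[8] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.

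[9] C. Hobby and J. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 1965.

[10] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[11] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

[12] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[13] A. Muni, V. Taboga, E. Derman, P.-L. Bacon and E. Delage. Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778, 2026.

[14] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

[15] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

[16] B. Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory Probab. Appl.*, 2000.

[17] E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne and I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.

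[18] K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

[19] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NIPS*, 2017.

## A Technical Details Common to Both Theorems

### A.1 Proof of Lemma 1

**Part (i).** We use the construction of Derman and Strauch [5]. For each $k$, the variable $s_k$ takes finitely many values. Put
$$\mu'_k(a\mid x,s)=\mathbb P^\mu(a_k=a\mid x_k=x,\ s_k=s),$$
with an arbitrary choice where the condition has probability zero. Since $s_{k+1}$ is a function of $(k,x_k,s_k,a_k)$, induction shows that $(x_k,s_k,a_k)$ has the same distribution under $\mu$ and $\mu'$. In particular, the expected losses agree.

Let $D_T$ be the discounted cost of the first $T$ steps. Under a cost-blind policy, given the states and actions, $D_T$ is the sum of a list $X$ of length $T$ with $g(X)=s_T$. Given $s_T=s$, its distribution under either policy is thus a mixture over lists with $g(X)=s$. Hence
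$$\big|\mathbb E^\mu(D_T-\nu)^+-\mathbb E^{\mu'}(D_T-\nu)^+\big|\le r(g)\qquad\text{for all }\nu.$$
Let $T\to\infty$ and use (1).

**Part (ii).** Write $\Delta=\Delta(X,Y)$. The two stop-loss transforms agree outside $[-n/2,n/2]$. After exchanging $X$ and $Y$ if necessary, there are $t\in[-n/2,n/2]$ and $h\in[0,n]$ with
$$\mathbb E(S_X-t)^+=h+\Delta/2,\qquad \mathbb E(S_Y-t)^+=h-\Delta/2.$$
Let $p=\min\{\alpha,1-\alpha\}$ and $q=h/(2n+\mathbb ES_X-t)\in[0,1]$. We describe the MDP through its discounted costs. The first step costs nothing.

- With probability $1-p$, the system pays the deterministic amount $t$ and terminates.
- With probability $p/2$ each, it traverses a chain of $n$ states with discounted costs $X_1,\dots,X_n$ or $Y_1,\dots,Y_n$. Both chains end in the same decision state.
- There, the action *stop* terminates. The action *gamble* leads to a further payment of $2n$ with probability $q$, and of $-2n$ otherwise, and then to termination.

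Deterministic amounts are paid along chains, in installments of absolute value at most $\frac12$. There are $O(n)$ states, and every trajectory terminates within $7n$ steps. Since $\gamma^{7n}\ge\frac12$, all undiscounted costs lie in $[-1,1]$.

Every policy has $\mathbb P(D>t)\le1-\alpha\le\mathbb P(D\ge t)$, so the minimum in (1) is attained at $\nu=t$. After either chain, gambling gives $(D-t)^+$ the conditional expectation $q(2n+\mathbb ES_X-t)=h$.

A $g$-policy sees the same time, state and running sum after both chains. It therefore has $\mathbb E(D-t)^+=ph$. The cost-blind policy that gambles after $X$ and stops after $Y$ has $\mathbb E(D-t)^+=p(h-\Delta/4)$. Let $\beta$ be its CVaR. The gap is $p\Delta/(4(1-\alpha))\ge\alpha\Delta/4$. ∎

### A.2 Fourier Estimates

Let $X,Y$ be lists with $\mathbb ES_X=\mathbb ES_Y$. Centering every summand leaves $\Delta(X,Y)$ unchanged. The centered summands are bounded by $2$ and have variance at most $1$. Let $\varphi=\prod_i\varphi_i$ and $\psi=\prod_i\psi_i$ be the characteristic functions of the centered sums, and let $\sigma^2=\sum_i\sigma_i^2$ be the variance of $S_X$.

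With $Z'$ an independent copy of $Z$, define
$$u_W(Z)=\mathbb E\min\{1,W^2(Z-Z')^2\},\qquad U_W=\sum_iu_W(X_i).$$
Since $|Z-Z'|\le2$,
$$\sigma^2/2\le U_1\le2\sigma^2,\qquad U_W\le U_{2W}\le4U_W.\tag{3}$$

The next lemma collects classical estimates. Part (b) follows Esseen [8].

**Lemma 7.**

*(a) $\Delta(X,Y)\le\frac1\pi\int_0^\infty|\varphi-\psi|\,\omega^{-2}d\omega$.*

*(b) For $W>0$, $\int_W^\infty|\varphi|\,\omega^{-2}d\omega=O\big(1/(W\sqrt{1+U_W})\big)$.*

*(c) If the first two cumulants of the sums agree, then $\Delta(X,Y)=O(1)$. If the first three agree, then $\Delta(X,Y)=O(1/\sigma)$.*

*Proof.* (a) Use $x^+=(x+|x|)/2$ and $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$.

(b) Let $\Lambda$ be the sum of the distributions of the $X_i-X_i'$. Since $|\varphi_i|\le e^{-(1-|\varphi_i|^2)/2}$,
$$|\varphi(\omega)|\le\Phi(\omega):=\exp\Big(-\tfrac12\int(1-\cos\omega x)\,\Lambda(dx)\Big).$$
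The function $\Phi$ is a nonnegative characteristic function, and $T(\omega)=(1-|\omega|/W)^+$ has a nonnegative Fourier transform. Hence $\int T(\omega-a)\Phi(\omega)\,d\omega\le\int T\Phi$ for every $a$. The integral of $\Phi$ over any interval of length $W$ is thus at most $2\int_{-W}^W\Phi$.

Put $w(x)=\min\{1,W^2x^2\}$ and $U=U_W$. If $U\ge1$, Jensen's inequality gives
$$\Phi(\omega)\le\int\exp\Big(-\frac{U(1-\cos\omega x)}{2w(x)}\Big)\frac{w(x)\,\Lambda(dx)}{U}.$$
For each $x\neq0$, the exponential has average $O(U^{-1/2})$ over $\omega\in[-W,W]$. For $|x|W\le1$ this follows from $1-\cos\omega x\ge\omega^2x^2/3$, and for $|x|W>1$ from periodicity. If $U<1$, use $\Phi\le1$. In both cases $\int_{-W}^W\Phi=O(W/\sqrt{1+U})$. Now sum over the intervals $[jW,(j+1)W]$, $j\ge1$.

(c) For $0\le\omega\le1$ we have $|\varphi_i-1|\le\sigma_i^2\omega^2/2\le\frac12$. So $\log\varphi_i$ equals its cubic Taylor polynomial up to $O(\sigma_i^2\omega^4)$, and the cubic coefficient is $O(\sigma_i^2)$. Also $|\varphi|\le\Phi\le e^{-\sigma^2\omega^2/3}$. The same estimates hold for $\psi$.

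If $j\in\{2,3\}$ cumulants agree, it follows that $|\varphi-\psi|=O(\sigma^2\omega^{j+1}e^{-\sigma^2\omega^2/3})$ on $[0,1]$. This contributes $O(\sigma^{2-j})$ to (a). By (b) and (3), the range $\omega\ge1$ contributes $O(1/\sqrt{1+\sigma^2})$. ∎

## B Technical Details for Cumulants

### B.1 Proof of Theorem 3(i)

By Lemma 7(c), we may assume that $d$ is large and $\sigma\le\log^2d$.

A centered variable $Z$ with $|Z|\le2$ satisfies $\mathbb Ee^{tZ}\le\exp(e^{2|t|}\operatorname{Var}Z)$. Put $h=(\log d)/8$. On the strip $|\operatorname{Im}z|<h$, it follows that
$$|\varphi(z)-\psi(z)|\le2\exp(d^{1/4}\log^4d).$$
The function $b(z)=\tanh(\pi z/(4h))$ maps this strip conformally onto the unit disc, and $\varphi-\psi$ vanishes to order at least $d+1$ at $0$. The Schwarz lemma gives
$$|\varphi(z)-\psi(z)|\le2\exp(d^{1/4}\log^4d)\,|b(z)|^{d+1}.$$

Let $W=(\log^2d)/(8\pi)$. For $0\le\omega\le W$ we have $b(\omega)\le\omega$ and
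$$b(\omega)\le\exp\big(-2e^{-\pi\omega/(2h)}\big)\le\exp(-2/\sqrt d).$$
Therefore $|\varphi-\psi|\le2\omega^2\exp(d^{1/4}\log^4d-\sqrt d)$ on $[0,W]$. In Lemma 7(a), this range contributes $O(1/d)$, and the range $\omega>W$ contributes at most $2/W$. ∎

### B.2 Proof of Theorem 3(ii)

Put $y=\sin^2(\omega/2)$. A real polynomial of degree at most $J$ in $y$ is the same thing as a sum $\sum_{|x|\le J}a_xe^{ix\omega}$ with real $a_x=a_{-x}$. We call the $a_x$ its *weights*. Each weight is bounded in absolute value by the supremum norm over real $\omega$. If the weights are positive, dividing by their sum gives the characteristic function of a symmetric integer variable in $[-J,J]$.

Let $n$ be the least even integer that is at least $d$ and at least a sufficiently large absolute constant. Set
$$m=\lceil10\log_2n\rceil,\qquad \eta=e^{-200m},\qquad \tau=e^{-210m},\qquad \rho=e^{-220},\qquad z=1-y/\rho.$$
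Thus $n\le2^{m/10}$. We regard polynomials in $y$ also as polynomials in $z$. The proof has five steps.

**Step 1 (A perturbation with a constant stop-loss gap).** Let $R$ be the Bernstein polynomial of degree $4m$ of $(y-\frac14)^+$:
$$R=\sum_{j=m+1}^{4m}\frac{j-m}{4m}\binom{4m}{j}y^j(1-y)^{4m-j}.$$
On $[0,1]$ it satisfies $(y-\frac14)^+\le R\le1$ and $0\le dR/dy\le1$. The formula also gives
$$|R|\le(81|y|)^m\qquad\text{for complex }|y|\le1.\tag{4}$$

Its weights $R_x$ sum to zero. Parseval's identity gives $\sum_xx^2R_x^2\le\frac14$, and so $\sum_x|R_x|\le2$ by Cauchy–Schwarz. Fejér's identity $|x|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos x\omega}{1-\cos\omega}\,d\omega$ yields
$$\sum_xx^+R_x=-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{R}{4y}\,d\omega\le-\frac1{16},\tag{5}$$
because $R/y\ge\frac12$ when $y\ge\frac12$.

For a number $\lambda\in[0,1]$ chosen in Step 3, define
$$G=\lambda+\sum_{|x|\le4m}\Big(|R_x|+\frac1{8m+1}\Big)e^{ix\omega},\qquad F=G+R.$$
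Both have all their weights on $[-4m,4m]$ at least $1/(8m+1)$. They have the same total weight, which lies in $[1,4]$. By (5), the expected positive parts of the corresponding variables differ by at least $1/64$.

**Step 2 (A rational cutoff).** Define
$$A=(1+z^m)^n+(1-z^m)^n,\qquad B=(1+z^m)^n-(1-z^m)^n.$$
Quotients of the form $B/A$ are classical in rational approximation [14]. Since $n$ is even, $\deg B<\deg A=mn$. The roots $z_l$ of $A$ are simple. They are the solutions of
$$z^m=i\tan\frac{(2j-1)\pi}{2n},\qquad j=1,\dots,n.$$
These tangents have absolute values in $[1/n,n]$ and differ from each other by at least $\pi/n$. Consequently
$$\tfrac12\le|z_l|\le2,\qquad|\operatorname{Im}z_l|\ge\frac1{2m},\qquad|z_l-z_{l'}|\ge e^{-m}\quad(l\ne l').\tag{6}$$
The second bound holds because $z_l^m$ is purely imaginary, so $\arg z_l$ is at least $\pi/(2m)$ from $\pi\mathbb Z$. For the third, roots with the same $m$th power are at least $2/m$ apart, and other roots are at least $\pi/(nm2^{m-1})$ apart.

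With $v=z_l^m$, the residue of $B/A$ at $z_l$ is $z_l(1-v^2)/(nmv)$. Its absolute value is at most $4/m\le1$. Partial fractions give
$$|B/A|\le\sum_l|z-z_l|^{-1}.\tag{7}$$

For real $z$ we have $|B/A|\le1$. For real $|z|>2$ we have
$$|B/A|=\tanh\big(n\operatorname{artanh}|z|^{-m}\big)\le n2^{-m}.$$
Using (4) where $|z|\le2$, and $|R|\le1$ elsewhere, we obtain
$$|RB/A|\le2^{-m/2}\qquad\text{for real }\omega.\tag{8}$$

**Step 3 (Factoring $GA+RB$).** Choose $\lambda$ so that $|G|\ge1/(4mn)$ at all $mn$ roots of $A$. This is possible because each root excludes a set of $\lambda$ of length at most $1/(2mn)$.

For $|y|\le1$, the Chebyshev polynomials satisfy $|T_x(1-2y)|\le7^x$, so $|G|\le e^{8m}$ there. Cauchy's estimate then gives $|G|\ge1/(8mn)$ on each of the disjoint discs $|z-z_l|\le\tau$. On the boundary of such a disc, $|y|\le4\rho$. Hence (4), (6) and (7) give
$$|RB/A|\le(324\rho)^m\,mn/\tau\le mn\,e^{-4m}<|G|.$$
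By Rouché's theorem, $GA+RB$ has exactly one root $z_l'$ in each disc. These roots come in conjugate pairs. We can therefore write
$$GA+RB=\tilde G\tilde A,\qquad\tilde A=2\prod_l(z-z_l'),\tag{9}$$
where $\tilde G$ is a real polynomial of degree at most $4m$. Note that $A=2\prod_l(z-z_l)$.

For real $\omega$, (6) implies
$$\frac{z-z_l'}{z-z_l}=1+O(m\tau).\tag{10}$$
Together with (8), this gives $\tilde G=(G+RB/A)\,A/\tilde A=G+O(2^{-m/2})$ for real $\omega$. The weights of $\tilde G$ are thus within $O(2^{-m/2})$ of those of $G$. In particular, they are positive on $[-4m,4m]$.

**Step 4 (Realizing the root displacements by rare jumps).** Fix a root $z_l$ in the upper half-plane. We construct polynomials $Q_l$ and $\tilde Q_l$ of degree $O(m^2)$, with positive weights, such that
$$\frac{\tilde Q_l}{Q_l}=\frac{(z-z_l')(z-\overline{z_l'})}{(z-z_l)(z-\overline{z_l})}.\tag{11}$$
The corresponding variables will be nonzero with probability $O(e^{-m})$.

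The point $y_l=\rho(1-z_l)$ satisfies $|y_l|\le3\rho$ and $|\operatorname{Im}y_l|\ge\rho/(2m)$. Choose $\omega_l=a+ib$ with $\sin^2(\omega_l/2)=y_l$, $b>0$ and $|\omega_l|^2\le15\rho$. Since $\operatorname{Im}y_l=\frac12\sin a\sinh b$, we have $|a|b\ge\rho/(2m)$. Hence $|a|$ and $b$ are both $\Omega(1/m)$, and $b/|a|\le30m$. Put
$$J_l=\lceil m/b\rceil+\lceil2\pi/|a|\rceil.$$
Then $J_l=O(m^2)$ and $bJ_l\le191m$.

Let
$$v_x=2\cos x\omega_l=e^{xb-ixa}\big(1+e^{-2xb+2ixa}\big),\qquad w=-1-\eta\sum_{x=1}^{J_l}v_x.$$
The bound on $bJ_l$ gives $\frac12\le|w|\le2$. For $\lceil m/b\rceil\le x\le J_l$ we have $|v_x|\ge e^m/2$. As $x$ runs over this range, $-xa$ makes a full turn in steps smaller than $0.01$.

We can therefore choose $x,x'$ in this range so that $\arg v_x$ and $\arg v_{x'}$ are within $0.1$ of $\arg w+\pi/4$ and $\arg w-\pi/4$, respectively. Then $w=pv_x+p'v_{x'}$ with $0\le p,p'\le8e^{-m}$. Define
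$$Q_l=1+2\eta\sum_{j=1}^{J_l}\cos j\omega+2p\cos x\omega+2p'\cos x'\omega.$$
This vanishes at $\omega_l$. As a real polynomial in $z$, it vanishes at $z_l$ and $\overline{z_l}$. So (11) defines a real polynomial $\tilde Q_l$ of degree $J_l$.

All weights of $Q_l$ on $[-J_l,J_l]$ are at least $\eta$. By (10), those of $\tilde Q_l$ differ from them by $O(m\tau)$, which is less than $\eta$. Both polynomials thus have positive weights. In both, the central weight is $1+o(1)$ and the other weights sum to $O(e^{-m})$.

**Step 5 (The two lists).** Let the first family of independent variables correspond to $F$ and the $Q_l$, and the second to $\tilde G$ and the $\tilde Q_l$. Each has $1+mn/2=O(d\log d)$ members. By (9) and (11),
$$\tilde G\prod_l\tilde Q_l=\Big(G+R\,\frac BA\Big)\prod_lQ_l=\Big(F-\frac{2R\,(1-z^m)^n}{A}\Big)\prod_lQ_l.$$
At $\omega=0$ we have $z=1$ and $A\ne0$, and $(1-z^m)^n$ vanishes to order $2n$ in $\omega$. So $\tilde G\prod\tilde Q_l$ and $F\prod Q_l$ have the same value and the same first $2n-1$ derivatives at $\omega=0$. The two sums therefore share their first $2n-1\ge d$ moments.

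The variables from Step 4 have total expected absolute value $O(nm^3e^{-m})=o(1)$. Replacing $G$ by $\tilde G$ changes the expected positive part by $o(1)$. By Step 1, the expected positive parts of the two sums differ by at least $1/100$.

All variables are bounded by some $J=O(m^2)$. Dividing them by $2J$ gives lists in $[-\frac12,\frac12]$ with $\Delta\ge1/(200J)=\Omega(1/\log^2d)$. ∎

## C Technical Details for General Running Sums

### C.1 Proof of Theorem 5(i)

For each power of two $K$, we construct a statistic of dimension $O(K^2)$ and radius $O(1/K)$. This proves the claim for large $d$, after padding with zero coordinates. For bounded $d\ge2$, use the mean and the variance with Lemma 7(c). Complex coordinates count as two real ones. The encoding of a multiset by power sums is the one used in [19].

**Step 1 (The statistic).** Include the first three cumulants. The other coordinates are defined for each scale $W\in\{1,2,4,\dots,K\}$.

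Let $\varphi_Z$ be the characteristic function of $Z-\mathbb EZ$. On $[0,W]$ we have $|\varphi_Z|^2\ge1-2u_W(Z)$. On the set $u_W(Z)\le\frac14$, the branch of $\log\varphi_Z(\omega)$ that vanishes at $\omega=0$ is therefore jointly continuous in the distribution of $Z$ and in $\omega\in[0,W]$. Define
$$\chi_Z=\min\{1,(16u_W(Z)-1)^+\},\qquad \ell_Z=(1-\chi_Z)\log\varphi_Z,\qquad f_Z=\varphi_Ze^{-\ell_Z},$$
with $\ell_Z=0$ when $\chi_Z=1$. These depend continuously on the distribution of $Z$. We have $f_Z=\varphi_Z$ if $\chi_Z=1$, and $f_Z=\exp(\chi_Z\log\varphi_Z)$ otherwise. Since $|\varphi_Z'|\le1$, it follows that on $[0,W]$
$$|\varphi_Z|\le|f_Z|,\qquad|f_Z'|\le2,\qquad f_Z\equiv1\ \text{ if }u_W(Z)\le\tfrac1{16}.\tag{12}$$

The *coarse nodes* are the multiples of $1/16$ in $[0,W]$. The *fine nodes* are the multiples of $W/M$ in $[0,W]$, where $M=8\lceil K^{3/2}\rceil$.

For a fine node $\omega$, fix a nearest coarse node $\omega'$, and put $a_Z=f_Z(\omega)$ and $b_Z=f_Z(\omega')$. By (12), $|a_Z-b_Z|\le\frac18$. With the principal logarithm, define
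$$\theta_Z=\min\{1,(4|b_Z|-1)^+\}\operatorname{Log}(a_Z/b_Z),\qquad\tilde a_Z=a_Ze^{-\theta_Z},$$
where $\theta_Z=0$ if $|b_Z|\le\frac14$. These are continuous too, and $\tilde a_Z=b_Z$ whenever $|b_Z|\ge\frac12$.

Let $n_W=256K^2/W^2$ and $L=1+\lceil10\log K\rceil$. The coordinates at scale $W$ are:

1. $u_W(Z)$;
2. $(f_Z(\omega')-1)^j$ for $1\le j\le n_W$, at each coarse node $\omega'$;
3. $\ell_Z(\omega)$, $\theta_Z$, and $\tilde a_Z^{\,j}-b_Z^{\,j}$ for $1\le j\le L$, at each fine node $\omega$.

The total dimension is $O\big(\sum_W(K^2/W+K^{3/2}L)\big)=O(K^2)$.

**Step 2 (Choosing a scale).** Let $X,Y$ be lists of equal length with $g(X)=g(Y)$. They have the same $\sigma$, and the same $U_W$ at every scale. If $\sigma\ge K$, Lemma 7(c) finishes the proof.

Otherwise, let $W$ be the smallest scale with $W^2(1+U_W)\ge K^2$. By Lemma 7(b), the frequencies above $W$ contribute $O(1/K)$ to the integral in Lemma 7(a). Moreover, (3) gives
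$$U_W\le16K^2/W^2,\qquad\sigma\le6K/W.\tag{13}$$
For the first bound, use the minimality of $W$ if $W>1$, and $\sigma<K$ if $W=1$.

**Step 3 (Agreement at the nodes).** By (12) and (13), each list has at most $16U_W\le n_W$ members with $f_Z\not\equiv1$. By Newton's identities, the coordinates in item 2 then determine the multiset of values $f_Z(\omega')$ at every coarse node.

Fix a fine node $\omega$. The two lists have the same multiset of values $b_Z$. Call a member *exceptional* if $|b_Z|<\frac12$.

*Case 1: each list has more than $L$ exceptional members.* By (12), both $|\varphi(\omega)|$ and $|\psi(\omega)|$ are at most $(5/8)^L\le K^{-4}$.

*Case 2: each list has at most $L$ exceptional members.* Only these members contribute to the sums of $\tilde a_Z^{\,j}-b_Z^{\,j}$. Their number and their values $b_Z$ are the same in both lists. So the first $L$ power sums of their values $\tilde a_Z$ agree, and hence so does the product of these values. The other members have $\tilde a_Z=b_Z$. Since
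$$\varphi(\omega)=\exp\Big(\sum_i\ell_{X_i}(\omega)+\sum_i\theta_{X_i}\Big)\prod_i\tilde a_{X_i},$$
and likewise for $\psi$, we get $\varphi(\omega)=\psi(\omega)$.

In both cases, $|\varphi-\psi|\le2K^{-4}$ at every fine node.

**Step 4 (Interpolation).** Expanding the eighth power shows that both centered sums have eighth moment $O((1+\sigma)^8)$. By (13), the eighth derivative of $\varphi-\psi$ is therefore $O((K/W)^8)$. Lagrange interpolation at eight consecutive fine nodes gives
$$|\varphi-\psi|=O\big(K^{-4}+(W/M)^8(K/W)^8\big)=O(K^{-4})\qquad\text{on }[0,W].$$
We also have $|\varphi-\psi|\le\sigma^2\omega^2\le K^2\omega^2$. Using this bound below $\omega=K^{-3}$ and the previous one above it, we get $\int_0^W|\varphi-\psi|\,\omega^{-2}d\omega=O(1/K)$. Together with Step 2, this gives $\Delta(X,Y)=O(1/K)$. ∎

**Remark 8.** If the state may also hold complex running products, items 2 and 3 can be replaced by the products $\prod_i\varphi_i(\omega)$ at the fine nodes. Steps 2 and 4 then give accuracy $O(1/K)$ with $O(K^{3/2}\log 2K)$ numbers. So the restriction to sums in Theorem 5(ii) is essential.

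### C.2 Proof of Theorem 5(ii)

We use the halving argument of Hobby and Rice [9]. Wagstaff et al. [17] also use the Borsuk–Ulam theorem to limit continuous sum representations, for a different target function.

**Step 1 (A loop of distributions).** For $t\in[0,1]$, let $Z(t)$ equal $t-1$ with probability $t$, and $t$ with probability $1-t$. It is centered, has variance at most $\frac14$, and takes values in $t+\mathbb Z$. Its distribution is continuous in $t$, and $Z(0)=Z(1)=0$. Hence the curve
$$\Gamma(t)=\big(g(Z(t)/2),\ t\big)\in\mathbb R^{d+1}$$
is continuous, and $\Gamma(1)-\Gamma(0)=(0,1)$.

**Step 2 (Halving the loop).** For $\xi$ in the unit sphere of $\mathbb R^{d+2}$, put $t_j=\xi_1^2+\dots+\xi_j^2$, with $t_0=0$. The map
$$\xi\mapsto\sum_{j=1}^{d+2}\operatorname{sign}(\xi_j)\big(\Gamma(t_j)-\Gamma(t_{j-1})\big)\in\mathbb R^{d+1}$$
is odd. It is continuous because the $j$th increment tends to zero with $\xi_j$. By the Borsuk–Ulam theorem, it has a zero. At this zero, the set $I=\{j:\xi_j>0\}$ satisfies
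$$\sum_{j\in I}\big(\Gamma(t_j)-\Gamma(t_{j-1})\big)=(0,\tfrac12).$$
For $j\in I$, take independent $X_j$ distributed as $Z(t_j)/2$, and independent $Y_j$ distributed as $Z(t_{j-1})/2$. Then $g(X)=g(Y)$. Moreover, $2S_X$ and $2S_Y$ take values in two translates of $\mathbb Z$ that differ by $\frac12$.

**Step 3 (The gap).** Let $n=|I|$, so $1\le n\le d+2$. By Chebyshev's inequality, $|2S_X|<\sqrt n$ with probability at least $\frac34$. This interval contains at most $3\sqrt n$ points of the lattice. So $S_X$ has an atom $t$ of mass at least $1/(4\sqrt n)$.

The tent function
$$s\mapsto(s-t+\tfrac14)^+-2(s-t)^++(s-t-\tfrac14)^+$$
is nonnegative, equals $\frac14$ at $t$, and vanishes on the support of $S_Y$. Its expectations at $S_X$ and $S_Y$ thus differ by at least $1/(16\sqrt n)$. By the definition of $\Delta$, they differ by at most $4\Delta(X,Y)$. Hence $\Delta(X,Y)\ge1/(64\sqrt{d+2})$. ∎
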